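# Private Counting when Users Drop Out: Near-Central Accuracy versus Graceful Degradation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffled model of differential privacy (DP), Ghazi, Kumar, Manurangsi and Pagh showed how to sum bits with mean squared error within a factor $1+\gamma$ of the central Discrete Laplace mechanism, at a vanishing cost in communication. We show that a small $\gamma$ has a second cost, which no amount of communication removes: privacy becomes fragile when users drop out.

Our lower bounds concern one-round protocols in which users independently run the same randomizer. They assume that $\gamma$ is small, that $\varepsilon^2\le\gamma$, and that $\delta$ and the inverse of the number of users are polynomially small in $\varepsilon\gamma$. In this regime, every protocol with such accuracy loses a factor $\Omega(\gamma^{-1/4})$ in $\varepsilon$ when half of the users drop out, and a factor $\gamma^{-\Omega(1)}$ when a third do.

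If the analyzer sums the messages, or if the randomizer stays near-optimal for all larger populations, we determine the optimal loss for every fixed surviving fraction $\alpha$. It is $\Theta(\gamma^{-\min\{1-\alpha,\,1/2\}})$, divided by $\ln(1/\gamma)$ at $\alpha=1/2$. We give a protocol that attains it with $1+o(1)$ expected one-bit messages per user.

## 1 Introduction

Differential privacy (Dwork et al., 2006) is easiest to achieve when a trusted curator holds the data and adds the noise. Distributed protocols replace the curator by many users, each adding a small share of the noise. Each user's privacy then depends on the others taking part. This paper asks how well that privacy can survive their absence if the protocol is almost as accurate as a curator.

**Shuffled Model and Dropouts.** In the shuffled model (Bittau et al., 2017; Erlingsson et al., 2019; Cheu et al., 2019), the analyzer sees only the multiset of all messages. Some users may go offline, or collude with the analyzer so that their messages can be removed. Privacy then rests on the remaining users. Balcer et al. (2021) formalized this concern as *robust* shuffle privacy.

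**Summation.** In binary summation each user holds a bit, and the analyzer estimates the sum. The central benchmark is the Discrete Laplace mechanism (Ghosh et al., 2012), whose mean squared error (MSE) is
$$v(\varepsilon):=\frac{2e^{-\varepsilon}}{(1-e^{-\varepsilon})^2}.$$
Its noise splits into negative binomial shares (Goryczka & Xiong, 2017), which Balle et al. (2020) used in the shuffled model. Ghazi et al. (2020), henceforth GKMP, obtained MSE $(1+\gamma)v(\varepsilon)$ for any constant $\gamma>0$ with $1+o(1)$ expected messages per user. Later work reduced the overhead (Ghazi et al., 2021) and achieved pure DP with more messages (Ghazi et al., 2024). In these three results, decreasing $\gamma$ is paid for only in communication.

**Robustness.** Balcer et al. (2021) showed that a counting protocol with binomial noise degrades gracefully, but its MSE grows with $\log(1/\delta)$. Their lower bounds concern the dependence on the domain size in other tasks. Bagdasaryan et al. (2022) scale up the negative binomial shares to tolerate a planned fraction of dropouts, which gives up near-central accuracy.

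The closest earlier result is by Harrison & Manurangsi (2025, Theorem 13), who compute the exact privacy of negative binomial shares after unplanned dropouts. That result concerns one family of noise distributions. We know of no earlier lower bound on this trade-off for arbitrary noise, or for arbitrary protocols.

### 1.1 Main Results

Fix $(\varepsilon,\delta)$ and integers $m\le n$. A protocol is **$\gamma$-optimal for $(m,n)$** if it is $(\varepsilon,\delta)$-DP with $m$ users and has MSE at most $(1+\gamma)\frac nm v(\varepsilon)$ on every input of $n$ users. The case $n=m$ is near-central accuracy in the sense of GKMP. The case $n>m$ describes a deployment with a safety margin, where the factor $n/m$ is essentially unavoidable (Observation 10).

An analyzer is **summing** if it outputs a constant plus the sum, over all messages, of a real-valued function of the message. A randomizer is **size-free** (for given $\gamma$ and $m$) if, for every $n\ge m$, some analyzer makes it $\gamma$-optimal for $(m,n)$. We borrow this term from GKMP, whose protocol has both properties.

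We ask for the best privacy parameter $\varepsilon'$ when only $\alpha m$ users remain. Throughout, $\alpha\in(0,1)$ is fixed, $\alpha m$ is an integer, and **all implicit constants may depend on $\alpha$**. The answer involves the function
$$\Phi_\alpha(\gamma):=\begin{cases}\gamma^{-(1-\alpha)}&\text{if }\alpha>1/2,\\ \gamma^{-1/2}/\ln(1/\gamma)&\text{if }\alpha=1/2,\\ \gamma^{-1/2}&\text{if }\alpha<1/2.\end{cases}$$

**Theorem 1 (Robust Binary Summation Protocol).** *Let $0<\varepsilon^2\le\gamma\le1/2$ and $\delta\in(0,1/2)$. There is a protocol with a summing analyzer that is $\gamma$-optimal for $(m,n)$ for every $n\ge m$, and is $(O(\varepsilon\Phi_\alpha(\gamma)),\delta)$-DP with $\alpha m$ users. Each user sends at most $1+O\big(\frac{\log^2(1/\delta)}{\gamma\varepsilon^2m}\big)$ one-bit messages in expectation.*

Our main results are lower bounds. They allow any number of messages of any length, and they hold in the regime
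$$0<\varepsilon^2\le\gamma\le\gamma_0,\qquad \delta+(\alpha m)^{-1/2}\le(\varepsilon\gamma)^3,\tag{$\star$}$$
where $\gamma_0>0$ is a small constant depending only on $\alpha$. For fixed small $\gamma$ and $\varepsilon\le\sqrt\gamma$, this includes the usual setting of large $m$ and inverse-polynomial $\delta$. A protocol with $\gamma<\varepsilon^2$ is covered by taking $\gamma=\varepsilon^2$.

**Theorem 2 (Lower Bound for Arbitrary Protocols).** *Assume $(\star)$. Suppose a protocol is $\gamma$-optimal for $(m,n)$ for some $n\ge m$, and is $(\varepsilon',\delta)$-DP with $\alpha m$ users.*

*(a) If $\alpha\le1/2$ and $k=\lfloor1/\alpha\rfloor$, then $\varepsilon'=\Omega\big(\varepsilon\,\gamma^{-(1-1/k)/2}\big)$.*

*(b) If $\alpha>1/2$ and $\alpha^3+\alpha<1$ (for example, $\alpha=2/3$), then $\varepsilon'=\Omega(\varepsilon\gamma^{-\kappa})$ for some $\kappa=\kappa(\alpha)>0$.*

Thus, in this regime, keeping $\varepsilon'\le K\varepsilon$ at half participation forces the MSE up to $(1+\Omega(K^{-4}))v(\varepsilon)$. The next theorem covers every fraction of dropouts.

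**Theorem 3 (Matching Lower Bound).** *Under the hypotheses of Theorem 2, the following hold for every $\alpha\in(0,1)$.*

*(a) If the analyzer is summing, or the randomizer is size-free, then $\varepsilon'=\Omega(\varepsilon\Phi_\alpha(\gamma))$.*

*(b) For any analyzer, if $n>m$ and $\gamma':=\gamma+\big(\frac{\gamma m}{n-m}\big)^{1/3}\le2\gamma_0$, then $\varepsilon'=\Omega(\varepsilon\Phi_\alpha(\gamma'))$.*

Part (a) matches Theorem 1 up to constants, including the logarithm at $\alpha=1/2$. Part (b) shows that a safety margin only moves the point at which privacy becomes fragile. A protocol that is $\gamma$-optimal for any fixed positive margin loses a factor $\gamma^{-\Omega(1)}$ once a further constant fraction of users leaves.

### 1.2 Overview of Techniques

**Accuracy Forces a Corner.** The Discrete Laplace distribution has a corner at the origin, so its Fourier transform decays only quadratically. We show that any private error distribution with variance at most $(1+\gamma)v(\varepsilon)$ has nearly the same transform, in *relative* terms, up to frequencies of order $\varepsilon/\sqrt\gamma$.

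**Robustness Removes Corners.** Privacy bounds the first difference of the error distribution. If $k$ disjoint groups of users are each private, it bounds the $k$th difference, whatever the analyzer does. This gives Theorem 2(a). When $\alpha>1/2$, two disjoint groups no longer fit. We then use the Hoeffding decomposition to extract a fractional amount of extra smoothing.

**Taking Roots.** With a summing analyzer, the transform of the error of $\alpha m$ users is the $\alpha$th power of that of $m$ users. The corner becomes a cusp whose steepness is $\Phi_\alpha$. For other analyzers, we show that near-optimality with a margin forces the error to be almost a sum of independent terms.

**Two Noise Scales.** Our protocol blunts this cusp with a second, much narrower Laplace-type noise. Its weight is chosen so that the noise left after dropouts is exactly a mixture of Discrete Laplace distributions.

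### 1.3 Organization

Section 2 fixes notation. Section 3 presents the protocol, and Section 4 develops the tools for the lower bounds. Section 5 lists open questions. Appendix A contains the deferred proofs, including that of Theorem 1. Theorems 2 and 3 are proved in Appendices B and C.

## 2 Preliminaries

**Shuffled Model.** Each user independently applies the same randomizer $\mathcal R$ to their bit, with no shared randomness. The result is a finite multiset of messages from a countable alphabet. The *view* of a set of users is the union of their multisets. The randomizer may depend on all design parameters, but not on who drops out.

We say that $\mathcal R$ is $(\varepsilon,\delta)$-DP *with $j$ users* if the laws $M,M'$ of the view on any two inputs in $\{0,1\}^j$ differing in one bit satisfy $M(E)\le e^\varepsilon M'(E)+\delta$ for all $E$. By post-processing, the same then holds with more users. We take analyzers to be deterministic, since averaging over their coins does not increase the MSE.

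**Distributions.** We write $\widehat N(\theta)=\mathbb E e^{i\theta N}$, and $\|\rho\|$ for the total variation norm of a signed measure. The distribution $\mathrm{NB}(r,\lambda)$ has generating function $\big(\frac{1-\lambda}{1-\lambda z}\big)^r$, and we call $r$ its *shape*. Sums and differences of distributions refer to independent samples.

For $u>0$, define $\lambda(u)\in(0,1)$ by $2\lambda/(1-\lambda)^2=u$. Then $\mathrm{NB}(r,\lambda(u))-\mathrm{NB}(r,\lambda(u))$ has variance $ru$ and transform $(1+u(1-\cos\theta))^{-r}$. For $r=1$ it is Discrete Laplace, with mass $\frac{1-\lambda}{1+\lambda}\lambda^{|x|}$ at $x$.

We always have $\varepsilon\le1$. Write $v=v(\varepsilon)=\Theta(\varepsilon^{-2})$, and let $L$ be Discrete Laplace with variance $v$. Then
$$\widehat L(\theta)=\Theta\big((1+|\theta|/\varepsilon)^{-2}\big)\quad\text{for }|\theta|\le1.\tag{1}$$

**Hoeffding Decomposition.** Let $F$ be a symmetric, square-integrable, complex-valued function of i.i.d. variables $\omega_1,\dots,\omega_n$, and let $F_j=\mathbb E[F\mid\omega_1,\dots,\omega_j]$. By Hoeffding (1948), there are weights $w_d\ge0$ such that each $F_j$ is a sum of orthogonal components of degrees $d=0,\dots,j$, whose squared norms are the terms of
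$$\mathbb E|F_j|^2=\sum_d w_d\binom jd\Big/\binom nd.\tag{2}$$
The component of degree $0$ is $\mathbb EF$. That of degree $1$ is $\sum_{i\le j}z_i$, where $z_i=\mathbb E[F\mid\omega_i]-\mathbb EF$. Note that $\binom jd/\binom nd\le(j/n)^d$.

## 3 The Two-Scale Correlated Mechanism

The protocol is the Correlated Distributed Mechanism of GKMP with a new choice of noise. We use two of their results.

**Theorem 4 (GKMP, Theorems 13 and 18 of the arXiv version).** *Let $\Delta\in\mathbb N$.*

*(i) For $\varepsilon_2,\delta_2\in(0,1)$, adding $\mathrm{NB}\big(3(1+\ln(1/\delta_2)),\,e^{-0.2\varepsilon_2/\Delta}\big)$ noise to an integer sum of sensitivity $\Delta$ is $(\varepsilon_2,\delta_2)$-DP.*

*(ii) Let $Z^1,Z^2,Z^3$ be independent and infinitely divisible on the non-negative integers. Suppose that adding $Z^1-Z^2$ is $\varepsilon_1$-DP for sensitivity $1$, that adding $Z^3$ is $(\varepsilon_2,\delta_2)$-DP for sensitivity $\Delta$, and that $\Pr[Z^2>\Delta]\le\delta_3$. Then $(\sum_ix_i+Z^1+Z^3,\;Z^2+Z^3)$ is $(\varepsilon_1+\varepsilon_2,\;e^{\varepsilon_1}\delta_2+2e^{2\varepsilon_1}\delta_3)$-DP.*

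Set $v_1=v((1-\gamma/8)\varepsilon)$ and $v_2=\alpha\gamma v/2$, and let
$$\mathcal D=\mathrm{NB}(1,\lambda(v_1))+\mathrm{NB}\big(\tfrac{1-\alpha}{\alpha},\lambda(v_2)\big).$$
The masking distribution $\mathcal D'$ is a negative binomial specified in Appendix A.2. The subscript $/m$ means that every shape is divided by $m$.

> **Algorithm 1 (Randomizer on input $x$).** Independently sample $Z^1,Z^2\sim\mathcal D_{/m}$ and $Z^3\sim\mathcal D'_{/m}$. Send $x+Z^1+Z^3$ copies of $+1$ and $Z^2+Z^3$ copies of $-1$.
>
> **Algorithm 2 (Analyzer).** Output the sum of the messages.

**Accuracy.** On $(0,1]$ we have $-\frac{d\ln v}{d\ln\varepsilon}=\varepsilon\coth(\varepsilon/2)\le3$. Hence $v_1\le(1-\gamma/8)^{-3}v\le(1+\gamma/2)v$, which gives:

**Observation 5.** *With $n$ users, the MSE is $\frac nm\big(v_1+\frac{1-\alpha}\alpha v_2\big)\le(1+\gamma)\frac nm v$.*

**Privacy.** With $\alpha m$ users, the two shapes become $\alpha$ and $1-\alpha$. The next lemma relies on their sum being $1$.

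**Lemma 6.** *Let $\varepsilon^2\le\gamma\le1/2$ and $\mathcal D_\alpha=\mathrm{NB}(\alpha,\lambda(v_1))+\mathrm{NB}(1-\alpha,\lambda(v_2))$. Adding $\mathcal D_\alpha-\mathcal D_\alpha$ noise is $O(\varepsilon\Phi_\alpha(\gamma))$-DP for sensitivity $1$.*

## 4 The Error of a Near-Optimal Protocol

For the lower bounds, the inputs are independent uniform bits. Let $\omega_i$ consist of the input and messages of user $i$. Let $S_j$ and $V_j$ be the sum and the view of the first $j$ users.

### 4.1 Privacy as Smoothness

For a measure on $\mathbb R$, or on pairs (number, view), let $\tau$ shift the number by $+1$. A discrete probability measure $p$ is **$(\varepsilon,\beta)$-smooth** if $e^{-\varepsilon}(\tau^{\pm1}p)(E)\le p(E)+\beta$ for all $E$ and both signs.

**Lemma 7.** *Let $\mathcal R$ be $(\varepsilon,\delta)$-DP with $j$ users, where $\varepsilon\le1$, and let $\beta\ge\delta+j^{-1/2}$. Then the law of $(S_j,V_j)$ is $(\varepsilon,\beta)$-smooth, and so is the law of $S_j-A(V_j)$ for every function $A$. Moreover, for either sign, every $(\varepsilon,\beta)$-smooth $p$ satisfies*
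$$\tau^{\pm1}p-p=hp+\rho\quad\text{for some function }|h|\le2\varepsilon\text{ and signed measure }\rho\text{ with }\|\rho\|\le4\beta.\tag{3}$$

### 4.2 Stability of the Discrete Laplace Distribution

Part (i) below is a version of the known optimality of the Discrete Laplace mechanism (Ghosh et al., 2012). Part (ii) is the stability statement that drives all our lower bounds.

**Lemma 8.** *Let the real random variable $N$ have an $(\varepsilon,\beta)$-smooth law, where $0<\beta\le\varepsilon\le1$. Put $\eta=\sqrt{\beta/\varepsilon}$.*

*(i) $\mathbb EN^2\ge(1-O(\eta))v$.*

*(ii) If $\mathbb EN^2\le(1+\gamma)v$ and $\max\{\varepsilon^2,\eta\}\le\gamma\le1$, then for $|\theta|\le1$,*
$$\big|\widehat N(\theta)/\widehat L(\theta)-1\big|=O\big(\sqrt\gamma\,(1+|\theta|/\varepsilon)\big).$$

The next lemma turns slow Fourier decay into large differences. Let $J_s(T)=\int_0^T(1+t)^{-2s}\,dt$.

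**Lemma 9.** *Let $k\in\mathbb N$, $s\in(0,1]$ and $T\ge2$, with $kT\varepsilon\le1$. Let $N$ have law $p$. Suppose that $|\widehat N/\widehat L^{\,s}-1|\le1/4$ on $[-T\varepsilon,T\varepsilon]$, and that $(\tau-1)^kp=hp+\rho$ with $|h|\le\sigma$. Then, for a constant $C_k$ depending only on $k$,*
$$(T\varepsilon)^k\,T^{-2s}\le C_k\big(\sigma J_s(T)/T+\|\rho\|\big).$$

### 4.3 Averaging over Users

Given an analyzer $A$ for $n$ users, let $N$ be $S_n-A(V_n)$ minus its mean. Put $N_j=\mathbb E[N\mid\omega_1,\dots,\omega_j]$.

The view $V_n$ is the union of $V_j$ and an independent multiset. Therefore $N_j=S_j-A_j(V_j)$ for some function $A_j$, and Lemma 7 applies to $N_j$. Also, (2) gives the classical variance-drop inequality $\mathbb EN_j^2\le\frac jn\mathbb EN^2$. Together with Lemma 8(i), this justifies our benchmark.

**Observation 10.** *If $\mathcal R$ is $(\varepsilon,\delta)$-DP with $m$ users and $\beta=\delta+m^{-1/2}\le\varepsilon\le1$, then every analyzer for $n\ge m$ users has MSE at least $\big(1-O(\sqrt{\beta/\varepsilon})\big)\frac nm v$ on some input.*

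For a $\gamma$-optimal protocol, the same inequality gives $\mathbb EN_m^2\le(1+\gamma)v$. Under $(\star)$ we have $\eta\le\gamma$, so Lemma 8 yields
$$\mathbb EN_m^2\ge(1-O(\gamma))v,\qquad \frac{\widehat{N_m}(\theta)}{\widehat L(\theta)}=1+O\big(\sqrt\gamma\,(1+|\theta|/\varepsilon)\big)\quad\text{for }|\theta|\le1.\tag{4}$$

## 5 Conclusions and Open Questions

In the regime $(\star)$, near-central accuracy and graceful degradation are in conflict. For summing analyzers and for size-free randomizers, we determined the trade-off up to constants.

Two gaps remain for arbitrary analyzers when $n=m$. The exponents in Theorem 2 do not match Theorem 1. Also, we prove no loss that grows as $\gamma\to0$ when $\alpha^3+\alpha\ge1$, that is, when fewer than about 32% of the users drop out. Can a nonlinear analyzer, tuned to one exact population size, beat $\Phi_\alpha$? It would also be interesting to treat users with different randomizers.

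## A Missing Proofs from Sections 3 and 4

### A.1 Proof of Lemma 6

Let $B\sim\mathrm{Beta}(\alpha,1-\alpha)$. The classical beta integral, also known as Feynman parametrization, states that
$$X^{-\alpha}Y^{-(1-\alpha)}=\mathbb E\big[(BX+(1-B)Y)^{-1}\big]\quad\text{for }X,Y>0.$$
Take $X=1+v_1(1-\cos\theta)$ and $Y=1+v_2(1-\cos\theta)$. It follows that $\mathcal D_\alpha-\mathcal D_\alpha$ is a Discrete Laplace distribution with random variance
$$U=Bv_1+(1-B)v_2=\Theta\big((B+\gamma)/\varepsilon^2\big).$$
Its mass function is $p(x)=\mathbb E\big[\frac{1-\Lambda}{1+\Lambda}\Lambda^{|x|}\big]$, where $\Lambda=\lambda(U)$.

This function is even, and on $x\ge0$ it is decreasing and, by Cauchy–Schwarz, log-convex. So, as in Harrison & Manurangsi (2025), the largest ratio of adjacent masses is $p(0)/p(1)$.

Since $\gamma\ge\varepsilon^2$, we have $U=\Omega(1)$. Hence $\Lambda=\Omega(1)$ and $1-\Lambda=\sqrt{2\Lambda/U}=\Theta(U^{-1/2})$. Therefore
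$$\ln\frac{p(0)}{p(1)}\le\frac{p(0)-p(1)}{p(1)}=O\left(\frac{\mathbb EU^{-1}}{\mathbb EU^{-1/2}}\right)=O\left(\varepsilon\,\frac{\mathbb E(B+\gamma)^{-1}}{\mathbb E(B+\gamma)^{-1/2}}\right).$$
The density of $B$ is $\Theta(t^{\alpha-1})$ on $(0,1/2]$, so the numerator is $\Theta(\gamma^{\alpha-1})$. The denominator is $\Theta(1)$, $\Theta(\ln(1/\gamma))$ or $\Theta(\gamma^{\alpha-1/2})$ according as $\alpha$ is above, equal to or below $1/2$. The quotient is $\Theta(\Phi_\alpha(\gamma))$. ∎

### A.2 Proof of Theorem 1

Let $\varepsilon_*$ be the larger of $1$ and the privacy parameter in Lemma 6. Since $\Phi_\alpha(\gamma)=O(1/\varepsilon)$, we have $\varepsilon_*=O(1)$. Set

- $\varepsilon_2=\gamma\varepsilon/8$ and $\delta_2=\delta_3=\delta/(3e^{2\varepsilon_*})$;
- $\Delta=\lceil(4/\varepsilon)\ln(2^{1/\alpha}/\delta_3)\rceil$;
- $\mathcal D'=\mathrm{NB}\big(\frac3\alpha(1+\ln(1/\delta_2)),\,e^{-0.2\varepsilon_2/\Delta}\big)$.

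**Privacy.** With $j\in\{\alpha m,m\}$ users, the view has the form in Theorem 4(ii), with the shapes of $\mathcal D$ and $\mathcal D'$ multiplied by $j/m$. The total masking noise has the distribution of Theorem 4(i) as an independent summand. So it is $(\varepsilon_2,\delta_2)$-DP for sensitivity $\Delta$.

Both parameters $\lambda$ in $\mathcal D$ are at most $e^{-\varepsilon/2}$, so $\frac{1-\lambda}{1-\lambda e^{\varepsilon/4}}\le\frac{1-\lambda}{1-\sqrt\lambda}\le2$. The total shape is at most $1/\alpha$. Markov's inequality gives
$$\Pr[Z^2>\Delta]\le2^{1/\alpha}e^{-\varepsilon\Delta/4}\le\delta_3.$$

For $j=m$, the noise $Z^1-Z^2$ has an independent Discrete Laplace summand of variance $v_1$, so we may take $\varepsilon_1=(1-\gamma/8)\varepsilon$. For $j=\alpha m$, Lemma 6 gives $\varepsilon_1=O(\varepsilon\Phi_\alpha(\gamma))$. As $\Phi_\alpha(\gamma)=\Omega(1)$, Theorem 4(ii) yields both guarantees.

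**Accuracy.** This is Observation 5.

**Communication.** A user sends at most $1+2(\mathbb E[\mathcal D]+\mathbb E[\mathcal D'])/m$ messages in expectation. Here $\mathbb E[\mathcal D]=O(1/\varepsilon)$ and $\mathbb E[\mathcal D']=O(\Delta\log(1/\delta)/\varepsilon_2)=O(\log^2(1/\delta)/(\gamma\varepsilon^2))$. ∎

### A.3 Proof of Lemma 7

Let $\pi$ be the mass function of $S_j$, and $\mu$ the law of $(S_j,V_j)$. The law $M_s$ of the view depends only on the sum $s$ of the inputs. For a set $E$ with sections $E_s$,
$$\begin{aligned}e^{-\varepsilon}(\tau\mu)(E)&=\sum_s\pi(s-1)\,e^{-\varepsilon}M_{s-1}(E_s)\\&\le\sum_s\min\{\pi(s-1),\pi(s)\}\,(M_s(E_s)+\delta)+\sum_s(\pi(s-1)-\pi(s))_+\\&\le\mu(E)+\delta+\max_s\pi(s).\end{aligned}$$
The last step uses unimodality, and $\max_s\pi(s)\le j^{-1/2}$. The other sign is symmetric. The map $(s,y)\mapsto s-A(y)$ commutes with $\tau$, so it preserves smoothness.

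For (3), clip $\tau^{\pm1}p$ pointwise to $[e^{-\varepsilon}p,\,e^\varepsilon p]$, and call the result $(1+h)p$. Then $|h|\le e^\varepsilon-1\le2\varepsilon$. By the two smoothness inequalities, clipping removes mass at most $e^\varepsilon\beta$ and adds mass at most $\beta$. ∎

### A.4 Proof of Lemma 8

Let $p$ be the law of $N$. Put $\lambda=e^{-\varepsilon}$, $G\sim\mathrm{NB}(1,\lambda)$ and $I=[-\frac12,\frac12)$. Define
$$\nu_0=\frac{1+\lambda}{1-\lambda}\,p|_I,\qquad \nu_+=\frac{(p-\lambda\tau p)|_{[1/2,\infty)}}{1-\lambda},\qquad \nu_-=\frac{(p-\lambda\tau^{-1}p)|_{(-\infty,-1/2)}}{1-\lambda}.$$
Writing $*$ for convolution with a law, we claim that
$$p=\nu_0*L+\nu_+*G+\nu_-*(-G).\tag{5}$$
Indeed, let $p_j$ be $p|_{I+j}$ translated back to $I$. On $I+j$ with $j\ge0$, equation (5) is the telescoping identity $p_j=\lambda^jp_0+\sum_{i=1}^j\lambda^{j-i}(p_i-\lambda p_{i-1})$. The case $j<0$ is symmetric.

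The three measures have total signed mass $1$. By smoothness and $1-\lambda\ge\varepsilon/2$, their negative parts have total mass at most $4\eta^2$. So their positive parts have total mass between $1$ and $5$. Let $\nu$ be the sum of the positive parts of $\nu_+$ and $\nu_-$.

**Part (i).** Direct computation gives
$$\mathbb E(u+L)^2=v+u^2,\qquad \mathbb E(u+G)^2=v+u^2+(2u-1)\frac{\lambda}{1-\lambda},$$
and $\frac\lambda{1-\lambda}\ge\frac1{2\varepsilon}$.

To control the negative parts, use the truncated loss $\psi(x)=\min\{x^2,1/(\eta\varepsilon^2)\}$. It satisfies $\psi(x)\ge x^2-\eta\varepsilon^2x^4$. For $|u|\le1/\varepsilon$, the fourth moments of $u+L$ and $u+G$ are $O(\varepsilon^{-4})$. With $\bar u=\min\{|u|,1/\varepsilon\}$, we obtain
$$\begin{aligned}\mathbb E\psi(u+L)&\ge v-O(\eta v)&&\text{for }u\in I,\\ \mathbb E\psi(|u|+G)\ge\mathbb E\psi(\bar u+G)&\ge v+\tfrac{2\bar u-1}{2\varepsilon}-O(\eta v)&&\text{for }|u|\ge\tfrac12.\end{aligned}$$
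Now integrate $\psi$ against (5). The negative parts subtract at most $4\eta^2/(\eta\varepsilon^2)=O(\eta v)$. Hence
$$\mathbb EN^2\ge v-O(\eta v)+\frac1{2\varepsilon}\int(2\bar u-1)\,d\nu(u).\tag{6}$$
The integrand is non-negative, which proves (i).

**Part (ii).** By (6), $\int(2\bar u-1)\,d\nu=O(\gamma/\varepsilon)$. Let $t=\sqrt\gamma/\varepsilon\in[1,1/\varepsilon]$. For $|u|\ge t$ we have $2\bar u-1\ge t$. So $\nu(\{|u|\ge t\})=O(\sqrt\gamma)$.

Next consider $[-t,t]$. By (3), for every $x$,
$$p((x-1,x])=(p-\tau p)((-\infty,x])\le2\varepsilon+4\beta\le6\varepsilon.$$
Thus $p([-t,t])=O(\sqrt\gamma)$. Also by (3), $|p-\lambda\tau^{\pm1}p|\le3\varepsilon p+|\rho|$. Therefore
$$|\nu_\pm|([-t,t])\le6\,p([-t,t])+8\eta^2=O(\sqrt\gamma).$$

Altogether $\|\nu_\pm\|=O(\sqrt\gamma)$. So the non-negative measure $\nu_0$ on $I$ has mass $1+O(\sqrt\gamma)$, and its transform is $1+O(\sqrt\gamma+|\theta|)$. Taking transforms in (5) and using $|\widehat G|^2=\widehat L$, we get
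$$\widehat N(\theta)/\widehat L(\theta)=1+O\big(\sqrt\gamma+|\theta|+\sqrt\gamma\,\widehat L(\theta)^{-1/2}\big).$$
Finally apply (1) and $|\theta|\le\sqrt\gamma\,|\theta|/\varepsilon$. ∎

### A.5 Proof of Lemma 9

Let $\xi$ have the triangular density on $[-T\varepsilon/3,\,T\varepsilon/3]$. Its transform $K(x)=\mathbb Ee^{i\xi x}$ is a Fejér kernel, so $0\le K\le1$. We test against
$$\chi(x)=K(x)e^{2iT\varepsilon x/3}=\mathbb Ee^{i\vartheta x},\qquad\text{where }\vartheta=\xi+\tfrac23T\varepsilon\in[T\varepsilon/3,\,T\varepsilon].$$

On the one hand,
$$\int\chi\,d\big((\tau-1)^kp\big)=i^k\,\mathbb E\Big[(2\sin(\vartheta/2))^k\,e^{ik\vartheta/2}\,\widehat N(\vartheta)\Big].$$
The argument of the bracketed quantity is at most $\frac12+\arcsin\frac14<1$ in absolute value. By (1), its modulus is $\Omega_k((T\varepsilon)^kT^{-2s})$. The same lower bound therefore holds for the modulus of the integral.

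On the other hand, $|\chi|=K\le1$, so the integral has modulus at most $\sigma\,\mathbb EK(N)+\|\rho\|$. The density of $\xi$ is at most $3/(T\varepsilon)$. Hence (1) gives $\mathbb EK(N)=\mathbb E\widehat N(\xi)=O(J_s(T)/T)$. ∎

## B Lower Bound for Arbitrary Protocols

In this appendix and the next, put $\ell=\alpha m$ and $\beta=\delta+\ell^{-1/2}\le(\varepsilon\gamma)^3$. All the claimed lower bounds are $O(1)$, so we may assume $\varepsilon'\le1$. We first choose a small constant $c\in(0,1)$, and then choose $\gamma_0$ small in terms of $c$ and $\alpha$.

Here let $T=c\gamma^{-1/2}\ge2$, so that $T\varepsilon\le c$. By (4),
$$\big|\widehat{N_m}/\widehat L-1\big|\le1/4\quad\text{on }[-T\varepsilon,T\varepsilon].\tag{7}$$

### B.1 Proof of Theorem 2(a)

We may assume $\varepsilon'\le T\varepsilon$, since otherwise we are done. Partition the first $m$ users into $k$ groups, each of size at least $\ell$. Let $\mu_i$ be the joint law of the sum and the view of group $i$. By Lemma 7,
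$$\tau\mu_i-\mu_i=h_i\mu_i+\rho_i,\qquad|h_i|\le2\varepsilon',\qquad\|\rho_i\|\le4\beta.$$

The law $p$ of $N_m$ is the image of $\bigotimes_i\mu_i$ under the map
$$(s_i,y_i)_{i\le k}\mapsto s_1+\dots+s_k-A_m(y_1\cup\dots\cup y_k).$$
Increasing any $s_i$ by one increases the image by one. So $(\tau-1)^kp$ is the image of $\bigotimes_i(h_i\mu_i+\rho_i)$.

Expand this product. The term containing no $\rho_i$ has image $hp$ with $|h|\le(2\varepsilon')^k$. The other terms have total norm at most $(2\varepsilon'+4\beta)^k-(2\varepsilon')^k=O(\beta(T\varepsilon)^{k-1})$.

Apply Lemma 9 with $s=1$, using (7) and $J_1(T)\le1$. This gives
$$(T\varepsilon)^kT^{-2}=O\big((\varepsilon')^k/T+\beta(T\varepsilon)^{k-1}\big).$$
The ratio of the last term to the left side is $\beta T/\varepsilon\le\gamma^2$, so that term can be absorbed. Hence $\varepsilon'=\Omega(\varepsilon T^{1-1/k})$. ∎

### B.2 Proof of Theorem 2(b)

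Let $\varphi_\theta(y)=\mathbb E[e^{i\theta S_\ell}\mid V_\ell=y]$ and $a(\theta)=\mathbb E|\varphi_\theta(V_\ell)|^2\le1$. We bound $a$ from below using accuracy, and from above using privacy.

**Accuracy.** Fix $|\theta|\le T\varepsilon$. Apply (2) to the function $F=e^{i\theta N_m}$ of $m$ users. Then $\sum_dw_d=1$. Write $g(j)=\mathbb E|F_j|^2$. We claim that
$$g(j)\le a(\theta)\,g(j+\ell)\quad\text{whenever }j+\ell\le m.\tag{8}$$

To see this, take disjoint sets $P$ and $Q$ of $j$ and $\ell$ users. Let $S_Q$ and $V_Q$ be the sum and the view of $Q$. As in Section 4.3,
$$\mathbb E[F\mid\omega_P,\omega_Q]=e^{i\theta S_Q}\,u(V_Q,\omega_P)$$
for some function $u$, and $\mathbb E|u|^2=g(j+\ell)$. By independence,
$$\mathbb E[F\mid\omega_P]=\mathbb E\big[\varphi_\theta(V_Q)\,u(V_Q,\omega_P)\mid\omega_P\big].$$
Cauchy–Schwarz now gives (8). In particular,
$$g(0)\le a(\theta)g(\ell),\qquad g(m-\ell)\le a(\theta).$$

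Since $\alpha^3<1-\alpha<\alpha$, we can fix $\zeta\in(\alpha^3,1-\alpha)$ and write $\alpha=\zeta^t$ with $t\in(1/3,1)$. For $d\le d_0:=(1-\alpha-\zeta)m$,
$$\binom{m-\ell}d\Big/\binom md\ge\Big(\frac{m-\ell-d}m\Big)^d\ge\zeta^d.$$
So Jensen's inequality gives
$$g(\ell)\le\sum_dw_d\alpha^d\le\Big(\sum_{d\le d_0}w_d\zeta^d\Big)^t+\alpha^{d_0}\le g(m-\ell)^t+\alpha^{d_0}.$$
It follows that $g(0)\le a(\theta)^{1+t}+\alpha^{d_0}$.

By (7) and (1), $g(0)=|\widehat{N_m}(\theta)|^2=\Omega(T^{-4})$. The term $\alpha^{d_0}=e^{-\Omega(m)}$ can be absorbed, because $m\ge\gamma^{-6}$ and $T^{-4}\ge\gamma^2$. Thus
$$a(\theta)=\Omega\big(T^{-4/(1+t)}\big)\quad\text{for }|\theta|\le T\varepsilon.\tag{9}$$

**Privacy.** Let $p_y$ be the mass function of $S_\ell$ given $V_\ell=y$, and put $D_y=\tau p_y-p_y$. Apply (3) to the law of $(S_\ell,V_\ell)$ and condition on the view. This gives
$$D_y=h_yp_y+\rho_y,\qquad|h_y|\le2\varepsilon',\qquad\mathbb E\|\rho_{V_\ell}\|\le4\beta.$$
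By telescoping, $\|p_y\|_\infty\le\|D_y\|_1\le\min\{2,\;2\varepsilon'+\|\rho_y\|\}$. Hence $\|D_y\|_\infty\le4(\varepsilon')^2+3\|\rho_y\|$, and
$$\|D_y\|_2^2\le\|D_y\|_\infty\|D_y\|_1\le8(\varepsilon')^3+10\|\rho_y\|.$$
Parseval's identity and (9) now give
$$8(\varepsilon')^3+40\beta\ge\frac1{2\pi}\int_{-\pi}^{\pi}|e^{i\theta}-1|^2a(\theta)\,d\theta=\Omega\big(\varepsilon^3T^{3-4/(1+t)}\big).$$
The exponent of $T$ is positive because $t>1/3$, and $\beta\le\varepsilon^3\gamma^3$ can be absorbed. The claim follows with $\kappa=\frac12-\frac{2}{3(1+t)}>0$. ∎

## C Matching Lower Bound

*Proof of Theorem 3.* The size-free case follows from (b). Indeed, if $n-m\ge m/\gamma^2$, then $\gamma\le\gamma'\le2\gamma$. We prove (b) and the summing case together, setting $\gamma'=\gamma$ in the latter.

**The Error Is Almost Additive.** Apply the Hoeffding decomposition to $N$, and write
$$N_j=z_1+\dots+z_j+H_j,$$
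where $H_j$ collects the components of degree at least two. We claim that
$$\mathbb EH_j^2=O\big((\gamma')^3v\big)\quad\text{for all }j\le m.\tag{10}$$

For a summing analyzer, $H_j=0$. In case (b), put $q=m/n$ and $W=\sum_{d\ge2}w_d$. By (4) and (2),
$$(1-O(\gamma))v\le\mathbb EN_m^2\le q\,\mathbb EN^2-q(1-q)W\le(1+\gamma)v-q(1-q)W.$$
Hence $\mathbb EH_j^2\le q^2W=O\big(\gamma v\,\frac m{n-m}\big)$, which proves (10).

**Taking Roots.** Let $f=\widehat{z_1}$ and $T=c(\gamma')^{-1/2}\ge2$, so that $T\varepsilon\le c$. For $|\theta|\le T\varepsilon$ and $j\le m$, equations (10) and (1) give
$$\big|\widehat{N_j}(\theta)-f(\theta)^j\big|\le|\theta|\,\mathbb E|H_j|=O\big(T(\gamma')^{3/2}\big)=O(c^3T^{-2})\le\widehat L(\theta)/20.\tag{11}$$
By (4), we also have $|\widehat{N_m}/\widehat L-1|=O(c)\le1/20$ on this interval. So $f^m=\widehat L\cdot(1+x)$ there, for a continuous function $x$ with $|x|\le1/10$ and $x(0)=0$.

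In particular, $f$ has no zero on the interval, so it has a continuous logarithm vanishing at $0$. Let $\mathrm{Log}$ denote the principal branch. Both $m\log f$ and $\ln\widehat L+\mathrm{Log}(1+x)$ are continuous logarithms of $f^m$ that vanish at $0$, so they coincide. Multiplying by $\alpha$ and exponentiating yields
$$f^\ell=\widehat L^{\,\alpha}(1+x)^\alpha,\qquad\text{where }|(1+x)^\alpha-1|\le1/9.$$
Since $\widehat L\le\widehat L^{\,\alpha}$, equation (11) now gives $|\widehat{N_\ell}/\widehat L^{\,\alpha}-1|\le1/4$ on $[-T\varepsilon,T\varepsilon]$.

**Privacy.** By Lemma 7, the law of $N_\ell$ is $(\varepsilon',\beta)$-smooth. Apply Lemma 9 with $k=1$, $s=\alpha$ and $\sigma=2\varepsilon'$ to get
$$\varepsilon T^{1-2\alpha}=O\big(\varepsilon'J_\alpha(T)/T+\beta\big).$$
The left side is at least $\varepsilon/T\ge\varepsilon\sqrt\gamma$, so $\beta$ can be absorbed. Therefore
$$\varepsilon'=\Omega\big(\varepsilon T^{2-2\alpha}/J_\alpha(T)\big).$$
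Finally, $J_\alpha(T)$ is $\Theta(1)$, $\Theta(\ln T)$ or $\Theta(T^{1-2\alpha})$ according as $\alpha$ is above, equal to or below $1/2$. In each case the bound is $\Omega(\varepsilon\Phi_\alpha(\gamma'))$. ∎

**Remark 11.** The second noise scale in Section 3 is needed. Suppose that a summing protocol has error distributed exactly as $L$ with $m$ users. The protocol of GKMP is of this kind, up to a constant rescaling of $\varepsilon$. Then $f^\ell=\widehat L^{\,\alpha}$ everywhere. For small $\varepsilon$ and $\beta\le\varepsilon^3$, the last step above applies with $T=1/\varepsilon$. It gives $\varepsilon'=\Omega(\varepsilon^{2\alpha-1})$ for $\alpha>1/2$, and $\varepsilon'=\Omega(1)$ for $\alpha<1/2$. In contrast, Theorem 1 gives $\varepsilon'=O_\gamma(\varepsilon)$ for every fixed $\gamma$.
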